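# Sharp Thresholds for Robust Principal Component Pursuit via Alternating Projections with the True Rank and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest nonconvex method for splitting a matrix into a low-rank part and a sparse part alternates between a rank-$r$ truncated SVD and the selection of the $s$ largest residuals. We ask whether it finds the decomposition when given the true $r$ and $s$, noiseless data, and the spectral initial guess. For randomly placed Gaussian outliers, it can fail already at a vanishing outlier density. For an $m\times n$ static background with $m=n^\beta$, $1<\beta<2$, we prove a sharp threshold at $s_c=(\pi mn^4/(4\log m))^{1/3}$. Below it the iterates converge linearly to the truth. Above it, and up to a constant density, some rows remain wrong forever, although the truth is the unique global minimizer. A constant multiple of $s_c$ is tolerated for all suitably scaled incoherent matrices of bounded rank. For the square all-ones matrix, a transition at $s=n^{47/27}$ separates linear convergence from a stall of at least $\sqrt n$ iterations.

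**Keywords:** Matrix decomposition, alternating projections, hard thresholding, exact recovery, phase transition.

**AMS subject classification:** 15A83, 60B20, 65K10, 90C26.

## 1 Introduction

Robust principal component pursuit (RPCP) seeks a low-rank matrix and a sparse matrix from their sum. For incoherent matrices of bounded rank, a convex program recovers both even if a constant fraction of the entries is corrupted [4, 5]. A cheaper approach fits the data by least squares under a rank constraint and a cardinality constraint, and minimizes over the two components in turn. This is the iteration behind GoDec [14]. It is also the alternating projection method of Hintermüller and Wu [8], who develop a safeguarded inexact version on matrix manifolds.

The theory of this iteration is local. Linear convergence near a transversal solution is treated in [8, 14], following [9]. A ridge-regularized version is studied in [2], and block optimality and local linear convergence for an $\ell^0$-penalized version were recently proved in [10]. Global recovery theorems change the sparse step, either to a decreasing threshold [3, 11] or to a quota in each row and column [13]. Arguments of restricted-isometry type, as in [12], bound the correlation between the low-rank error and sparse matrices. They do not cover the plain iteration for $s\ge n$, when an error confined to one row is itself $s$-sparse.

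Our question comes from the trimming procedure of [8], which deletes small entries of the sparse iterate and is introduced there because $r$ and $s$ are unknown. *If the true $r$ and $s$ are known, can one do without trimming?* The synthetic outliers in [8] all have the same magnitude. We consider Gaussian outliers, some of which are small.

The answer is no, and we determine how many outliers the untrimmed iteration can handle. Each small outlier that it overlooks frees one unit of the cardinality budget. If enough units are freed, a whole row is assigned to the sparse component and is no longer corrected. For tall matrices this gives a threshold with an explicit constant. The main difficulty is to show that such a row never returns, since its own outliers keep moving it. For square matrices, row and column errors compete for the freed budget, and this produces the exponent $47/27$. To our knowledge, these are the first recovery thresholds for this iteration.

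Our results concern exact projections, without the safeguards of [8]. The negative results are for the rank-one model of a static video background, and they concern exact recovery; most rows may still be accurate. In the square case we prove a polynomial stall, and we leave open whether it is permanent.

Section 2 sets up the model. Section 3 states the theorems, analyzes the two projections, and proves recovery for general incoherent matrices. Sections 4 and 5 treat tall and square matrices. Two probabilistic lemmas are proved in the Appendix.

## 2 Robust principal component pursuit with Gaussian outliers

Let $Z=A_\star+B_\star\in\mathbb R^{m\times n}$ with $n\le m$. Each position belongs to the support $\Omega$ of $B_\star$ independently with probability $p$. The entries of $B_\star$ on $\Omega$, called *outliers*, are independent standard Gaussians. Positions outside $\Omega$ are *clean*, and a *line* is a row or a column. With $r=\operatorname{rank}A_\star$ and $s=|\Omega|$, we consider

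$$\text{minimize }\ \tfrac12\|A+B-Z\|^2\quad\text{subject to }\ A\in\mathcal M,\ B\in\mathcal N,\tag{1}$$

where $\mathcal M=\{\operatorname{rank}A\le r\}$ and $\mathcal N=\{\|B\|_0\le s\}$. Here $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_{\rm op}$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

Fix $L\ge1$. The deterministic matrix $A_\star$, with compact SVD $U\Sigma V^\top$, is called *regular* if

$$\|U\|_{2,\infty}\le L/\sqrt m,\qquad \|V\|_{2,\infty}\le L/\sqrt n,\qquad \sigma_r(A_\star)\ge\sqrt{mn}/L .$$

This implies $r\le L^2$. A *static background* is a regular matrix $u\mathbf 1^\top$ with $\|u\|_\infty\le L$.

The letters $C,c$ denote positive constants depending only on $L$. Constants in $O(\cdot)$ may also depend on other fixed parameters, but never on the iteration index. "With high probability" (w.h.p.) refers to $n\to\infty$.

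The following result shows that the failures found below are not caused by the model (1).

**Proposition 2.1.** *Let $A_\star$ be a static background. If outliers fill at most a fraction $c_0=1/(8L^2)$ of each line, then $(A_\star,B_\star)$ is the unique global minimizer of (1).*

*Proof.* The minimum is zero. Let $\|Z-xy^\top\|_0\le s$ and put $D=xy^\top-A_\star$, so that $\|D\|_0\le2c_0mn$. At least $m/L^2$ entries of $u$ are nonzero, and one of the corresponding rows of $D$ has at most $n/4$ nonzero entries. After rescaling $x$ and $y$, the set $J=\{j:y_j\ne1\}$ therefore has at most $n/4$ elements.

Let $I=\{i:x_i\ne u_i\}$. Each row of $D$ in $I$ has at least $3n/4$ nonzero entries outside $J$, so $|I|\le m/(2L^2)$. Each column in $J$ then has at least $m/(2L^2)$ nonzero entries outside $I$. Since $D$ vanishes off these lines,

$$\|B_\star-D\|_0\ge s+|I|\,n\,(\tfrac34-2c_0)+|J|\,m\,(\tfrac1{2L^2}-2c_0).$$

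Hence $I=J=\emptyset$. $\square$

## 3 Alternating projections with the true parameters

### 3.1 The scheme and its recovery thresholds

We study formula (24) of [8], started from the spectral initial guess used there. Ties in the metric projections may be broken arbitrarily.

**Algorithm 3.1** (Alternating projections). Set $A^0=P_{\mathcal M}(Z)$. For $k=0,1,\dots$, compute

1. $B^k=P_{\mathcal N}(Z-A^k)$;
2. $A^{k+1}=P_{\mathcal M}(Z-B^k)$.

Put $E^k=A^k-A_\star$, $e_k=\|E^k\|_\infty$, and

$$p_c=\Big(\frac{\pi n}{4m^2\log m}\Big)^{1/3},\qquad \sigma=\sqrt{p/n},\qquad \xi=\sigma\sqrt{2\log m}.$$

Thus $s_c=p_cmn$. We shall see that $\|B^k-B_\star\|_\infty\le2e_k$, so it suffices to follow $e_k$.

**Theorem 3.2.** *There is $c_*=c_*(L)>0$ with the following property. Let $n\le m\le n^\beta$ with fixed $\beta<2$, let $A_\star$ be regular, and let $p\le c_*p_c$. Then w.h.p. $e_{k+1}\le e_k/2$ for all $k\ge0$.*

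**Theorem 3.3.** *There is $p_0=p_0(L)>0$ with the following property. Fix $\beta\in(1,2)$ and $\varepsilon\in(0,1)$. Let $m=\lfloor n^\beta\rfloor$, and let $A_\star$ be a static background.*

*i. If $p\le(1-\varepsilon)p_c$, then w.h.p. $e_{k+1}\le(1-\varepsilon/2)e_k$ for all $k\ge0$.*

*ii. If $(1+\varepsilon)p_c\le p\le p_0$, then w.h.p. $e_0=(1+o(1))\xi$, and at least $\max\{1,(p/p_c)^{3/2}n^{-\varepsilon}\}$ rows $i$ satisfy*

$$|E^k_{ij}|\ge e_0/3\qquad\text{for all } j \text{ and all } k\ge0 .$$

Above the threshold, the iteration thus never improves the entrywise error of ordinary PCA by more than a factor of three. The shapes of the two videos in [8] correspond to $\beta\approx1.91$ and $\beta\approx1.66$.

**Theorem 3.4.** *Let $m=n$, $A_\star=\mathbf 1\mathbf 1^\top$, and $p=n^{-\gamma}$ with fixed $\gamma\in(0,1)$.*

*i. If $\gamma>7/27$, then w.h.p. $e_{k+1}\le e_k/2$ for all $k\ge1$.*

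*ii. If $\gamma<7/27$, then w.h.p. $e_k\ge e_1/3>0$ for all $1\le k\le\sqrt n$.*

### 3.2 Sparse matrix ($B$-)step

Step 1 *selects* $s$ positions. We call a selected clean position *false*, and an unselected outlier *missed*. Put

$$R^k=Z-A^k-B^k,\qquad t_k=\|R^k\|_\infty,\qquad G^k=E^k+R^k=B_\star-B^k .$$

Then $A^{k+1}=P_{\mathcal M}(A_\star+G^k)$. Positions with $|Z-A^k|_{ij}>t_k$ are selected, and those with $|Z-A^k|_{ij}<t_k$ are not. Define

$$F_k(t)=\#\{(i,j)\notin\Omega:|E^k_{ij}|>t\},\qquad W_k(t)=\#\{(i,j)\in\Omega:|B_\star-E^k|_{ij}\le t\},$$

and let $\nu(t)$ be the number of outliers of modulus at most $t$.

**Lemma 3.5.** *There are equally many false positions and missed outliers. Moreover,*

$$t_k\le t\iff F_k(t)\le W_k(t).\tag{2}$$

*The matrix $G^k$ equals $E^k$ at selected positions, $B_\star$ at missed outliers, and zero elsewhere. Finally, $t_k\le e_k$ and $|G^k_{ij}|\le|E^k_{ij}|+t_k\le2e_k$.*

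*Proof.* Exactly $|\Omega|$ positions are selected. The number of residuals exceeding $t$ in modulus is $F_k(t)+s-W_k(t)$, which gives (2). Since $F_k(e_k)=0$, we have $t_k\le e_k$. The rest follows from the definitions. $\square$

### 3.3 Low-rank matrix ($A$-)step

Let $\|G\|_{\rm line}$ be the largest average of $|G_{ij}|$ over a line. Schur's test gives $\|G\|_{\rm op}\le\sqrt{mn}\,\|G\|_{\rm line}$. Put

$$\chi(G)=\max\big\{\|GV\|_{2,\infty}/\sqrt n,\ \|G^\top U\|_{2,\infty}/\sqrt m\big\}\le L\|G\|_{\rm line}.$$

The next lemma is a variant of the entrywise perturbation bound in [11].

**Lemma 3.6.** *If $A_\star$ is regular and $\|G\|_{\rm line}\le1/(4L)$, then $\|P_{\mathcal M}(A_\star+G)-A_\star\|_\infty\le C\chi(G)$.*

*Proof.* Write $P_{\mathcal M}(A_\star+G)=\hat U\hat\Sigma\hat V^\top$ and $\chi=\chi(G)$. Weyl's inequality gives $\hat\sigma_r\ge\frac34\sigma_r(A_\star)\ge3\sqrt{mn}\,\|G\|_{\rm line}$. The singular vector equations have the form

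$$\hat U=UQ+G\hat V\hat\Sigma^{-1},\qquad \hat V=VQ'+G^\top\hat U\hat\Sigma^{-1}.$$

The last terms have spectral norm at most $1/3$. Hence $\|Q\|_{\rm op},\|Q'\|_{\rm op}\le4/3$, and the singular values of $\hat U^\top U$ and $\hat V^\top V$ are at least $1/2$.

Define $\hat\chi$ like $\chi$, with $\hat U,\hat V$ in place of $U,V$. Multiplying the two equations by $G^\top$ and $G$ gives $\hat\chi\le\frac43\chi+\frac13\hat\chi$. Thus $\hat\chi\le2\chi$, and then $\|\hat V\|_{2,\infty}\le C/\sqrt n$. Substitution shows that, for some $r\times r$ matrix $M$,

$$D:=\hat U\hat\Sigma\hat V^\top-A_\star=UMV^\top+D',\qquad D'=G\hat V\hat V^\top+UQ\hat U^\top G,$$

and $\|D'\|_\infty\le C\chi$. The matrix $\hat U^\top D\hat V=\hat U^\top G\hat V$ has norm at most $\sqrt{mn}\,\hat\chi$. Therefore $\|M\|_{\rm op}\le C\sqrt{mn}\,\chi$, and $\|UMV^\top\|_\infty\le C\chi$. $\square$

In rank one we need more precise information. Write $\bar G_i$ for the mean of row $i$ of $G$.

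**Lemma 3.7.** *Let $r=1$, $X=w\mathbf 1^\top+G$, and $P_{\mathcal M}(X)=xy^\top$, where $\|y\|^2=n$ and $\bar y:=\langle y,\mathbf 1\rangle/n\ge0$. Put $b=\|y-\mathbf 1\|_\infty$. Then*

$$x=\bar yw+Gy/n,\qquad |x_i|\le|w_i|+\|G\|_\infty,\qquad |x_i-w_i-\bar G_i|\le b^2|w_i|+b\max_j|G_{ij}|.\tag{3}$$

*If $\|w\|\ge\sqrt m/(2L)$ and $\|G\|_{\rm line}\le1/(4L)$, then also*

$$b\le C\|G^\top x\|_\infty/m.\tag{4}$$

*Proof.* The identities $x=Xy/n$ and $\bar y=1-\|y-\mathbf 1\|^2/(2n)$ give (3). Under the additional assumptions, $\|x\|\ge\sqrt m/(4L)$. Also $y=X^\top x/\|x\|^2=\alpha\mathbf 1+v$, where $v=G^\top x/\|x\|^2$ and $\alpha$ is a scalar. The normalization gives $\big||\alpha|-1\big|\le\|v\|_\infty$ and $\alpha\ge-\|v\|_\infty$. If $\|v\|_\infty<1/2$, then $\alpha>0$ and $b\le2\|v\|_\infty$. Otherwise $b\le2+2\|v\|_\infty\le6\|v\|_\infty$. $\square$

### 3.4 Recovery of regular matrices

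**Lemma 3.8.** *There is $c_1=c_1(L)>0$ with the following property. Suppose that $A_\star$ is regular, that outliers fill at most a fraction $c_1$ of each line, that $e_k\le c_1$, and that $\nu(2e_k)\le c_1n$. Then $e_{l+1}\le e_l/2$ for all $l\ge k$.*

*Proof.* By Lemma 3.5 there are at most $c_1n$ false positions, so $\|G^k\|_{\rm line}\le3c_1e_k$. Lemma 3.6 gives $e_{k+1}\le e_k/2$ if $c_1$ is small. The hypotheses then hold at step $k+1$. $\square$

*Proof of Theorem 3.2.* Let $\bar p=c_*p_c$. Since $\bar pn$ grows polynomially, w.h.p. outliers fill at most a fraction $2\bar p$ of each line. Gaussian tail bounds, conditional on $\Omega$, give $\|B_\star\|_{\rm line}=o(1)$ and $\chi(B_\star)\le C\sqrt{\bar p\log m/n}$. By Lemma 3.6, $e_0\le\bar e:=C\sqrt{\bar p\log m/n}$. The binomial variable $\nu(2\bar e)$ is w.h.p. at most $C\bar pmn\bar e\le Cc_*^{3/2}n$. Lemma 3.8 applies if $c_*$ is small. $\square$

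We remark that small outliers are the only obstruction here. For outliers with random values $\pm1$ we have $\nu(2\bar e)=0$, and the same proof works up to a constant density.

Trimming also removes the obstruction. Suppose that all entries of $B^k$ of modulus at most $\theta_k\ge e_k$ are deleted, with $s$ kept fixed. Then $G^k$ is supported on $\Omega$ and bounded by $2\theta_k$. Up to a constant density, Lemma 3.6 therefore permits $\theta_{k+1}=\theta_k/2$. This is the argument of [11].

## 4 Tall matrices

In this section we prove Theorem 3.3. By Theorem 3.2 we may assume $c_*p_c\le p\le p_0$, where $p_0\le1/100$ is sufficiently small in terms of $L$. Put

$$\delta=n^{-\min(\beta-1,\,2-\beta)/100},\qquad k_1=\lceil\log^2n\rceil,\qquad q=\sqrt{\tfrac2\pi}\,\frac{pm}{1-p},\qquad K=q\xi=\frac{(p/p_c)^{3/2}}{1-p}.$$

Note that $\delta\ge n^{-1/200}$, and that $\xi$ and $K/m$ are at most $n^{-1/2+o(1)}$. The meaning of $q$ is that the outliers below level $t$ free enough budget to select about $qt$ rows.

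Write $A^k=x^k(y^k)^\top$, normalized as in Lemma 3.7. Put $a^k=x^k-u$ and $b_k=\|y^k-\mathbf 1\|_\infty$, so that

$$|E^k_{ij}-a^k_i|\le|x_i^k|\,b_k .$$

Let $z_i$ be the mean of row $i$ of $B_\star$, and let $Q(t)=\#\{i:|z_i|>t\}$.

### 4.1 Typical data and the initial guess

The following facts are proved in the Appendix and assumed from now on.

**Lemma 4.1.** *With high probability:*

*i. Outliers fill a fraction $p(1+O(\delta^5))$ of each line. Moreover $\|B_\star\|_{\rm line}\le2p$, $\|Z\|_\infty\le\frac14\log n$, and $\|z\|_\infty=(1+o(1))\xi$.*

*ii. For each interval of length $\xi$, the outliers with values in that interval fill at most a fraction $n^{-0.49}$ of each line.*

*iii. The sums $\sum_iu_i(B_\star)_{ij}$, $\sum_iz_i(B_\star)_{ij}$ and $\sum_{i:(i,j)\in\Omega}u_iz_i$ are $O(m\delta^5\xi)$, uniformly in $j$.*

*iv. Uniformly for $t\in[\delta\xi,4\xi]$ and $\vartheta\in\{0,1,p,\dots,p^{k_1}\}$,*

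$$\#\{(i,j)\in\Omega:|(B_\star)_{ij}-\vartheta z_i|\le t\}=(1+O(\delta^3))(1-p)nqt .$$

*v. Uniformly for $t\in[\xi/2,2\xi]$, we have $Q(t-\delta\xi)-Q(t+\delta\xi)\le\max\{1,o(1)\,Q(t+\delta\xi)\}$.*

**Lemma 4.2.** *We have $b_0+\|a^0-z\|_\infty=O(\delta^5\xi)$. In particular, $e_0=(1+o(1))\xi$.*

*Proof.* Apply Lemma 3.7 with $w=u$ and $G=B_\star$. Then $x^0=\bar y^0u+z+B_\star(y^0-\mathbf 1)/n$. Inserting this into (4) and using Lemma 4.1(i),(iii) gives $b_0\le O(\delta^5\xi)+Cp^2b_0$. Thus $b_0=O(\delta^5\xi)$, and the formula for $x^0$ gives the rest. $\square$

### 4.2 Recovery below the threshold

*Proof of Theorem 3.3(i).* Here $p\log n\to0$ and $K\le(1-\varepsilon)^{3/2}+o(1)$. We show inductively that $e_k\le e_0$ and that step $k$ has at most $(1-\varepsilon)n$ false positions.

At $k=0$, a missed outlier satisfies $|(B_\star)_{ij}-z_i|\le(1+o(1))\xi$. By Lemma 4.1(iv) with $\vartheta=1$, there are at most $(K+o(1))n\le(1-\varepsilon)n$ of them.

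Assume the claim at step $k$. Let $f_i$ be the fraction of false positions in row $i$, so that $\sum_if_i\le1-\varepsilon$. Lemma 3.7 with $w=u$ and $G=G^k$ gives $b_{k+1}\le C(p+n/m)e_k$, and then

$$|E^{k+1}_{ij}|\le(f_i+o(1))e_k .$$

Hence $e_{k+1}\le(1-\varepsilon/2)e_k$. Moreover, $E^{k+1}$ is $o(\xi)$ outside at most $\log n$ rows. In all other rows, an outlier missed at step $k+1$ has modulus at most $e_{k+1}+o(\xi)\le\xi$. The number of missed outliers is therefore at most $\nu(\xi)+2pn\log n\le(1-\varepsilon)n$. $\square$

### 4.3 Freezing of rows above the threshold

From now on $p\ge(1+\varepsilon)p_c$, so $K\ge1+\varepsilon$. Define

$$\tau=\inf\{t>0:Q(t)\le qt\},\qquad\bar\tau=\sigma\sqrt{2\log(m/K)} .$$

Given $\Omega$, the $z_i$ are independent centered Gaussians with variance $(1+o(1))\sigma^2$. For fixed $y>0$, the mean of $Q(y\bar\tau)$ is thus $K(m/K)^{1-y^2+o(1)}$. Markov's and Chebyshev's inequalities show that w.h.p. $\tau=(1+o(1))\bar\tau$. Since $\beta<2$, it follows that $\xi/2\le\tau\le(1+o(1))\xi$.

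We also have $q\tau>1$. This is clear for $K\ge4$, and otherwise $\tau=(1+o(1))\xi$. Put

$$H=\{i:|z_i|>\tau-\delta\xi\},\qquad H'=\{i:|z_i|>\tau+\delta\xi\}.$$

By definition, $Q(\tau)\le q\tau\le Q(t)$ for $t<\tau$. Hence $|H|\ge2$, and Lemma 4.1(v) gives

$$q\tau/2\le|H'|\le|H|\le2q\tau\le mn^{-0.49},\qquad |H|=(1+o(1))q\tau\ \text{ if }K\to\infty.\tag{5}$$

**Lemma 4.3.** *Let $\vartheta$ be as in Lemma 4.1(iv). Suppose that, for all $j$,*

- *$|E^k_{ij}-\vartheta z_i|\le\delta^2\xi$ for $i\notin H$;*
- *$|E^k_{ij}|\le|z_i|+\delta^2\xi$ for $i\in H$;*
- *$|E^k_{ij}-z_i|\le\delta^2\xi$ for $i\in H'$, and for all $i\in H$ if $\vartheta=1$.*

*Then $t_k\le\tau+\delta\xi/2$. All clean positions in the rows $H'$ are selected, and none outside the rows $H$ is selected.*

*Proof.* By Lemma 4.1(ii), the rows $H$ contribute $O(Kn^{0.51})$ both to $W_k(t)$ and to the count in Lemma 4.1(iv). Hence

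$$W_k(t)=(1+O(\delta^2))(1-p)nqt\qquad\text{for }t\in[\tau/4,2\tau].$$

Each row has $(1+O(\delta^5))(1-p)n$ clean positions. At most $Q(\tau)\le q\tau$ rows contribute to $F_k(\tau+\delta\xi/2)$, so (2) gives $t_k\le\tau+\delta\xi/2$.

All clean positions in the rows $H'$ contribute to $F_k(\tau/4)$. By (5) and (2), $t_k>\tau/4$, which suffices if $\vartheta\le p$. If $\vartheta=1$, then at least $Q(\tau-\delta\xi/4)\ge q\tau$ rows contribute fully to $F_k(\tau-\delta\xi/2)$, so $t_k>\tau-\delta\xi/2$. $\square$

Let $\ell_k=b_k+\max_{i\notin H}|a^k_i|$ and $\omega_k=\langle y^k,y^{k+1}\rangle/n$. We call step $k$ *quiet* if $t_k\le3\xi$, $\ell_k\le2\xi$, $\|x^k\|_\infty\le\log n$, and all false positions lie in the rows $H$.

**Lemma 4.4.** *If steps $0,\dots,k$ are quiet, then $\ell_{k+1}\le\ell_k/2+\xi n^{-0.48}$ and $\|x^{k+1}\|_\infty\le\log n$. Moreover,*

$$a_i^{k+1}=a_i^k+\frac1n\sum_jR^k_{ij}y_j^{k+1}-(1-\omega_k)x_i^k,\qquad\sum_{l\le k}(1-\omega_l)\le C\xi^2.\tag{6}$$

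*Proof.* Write $X=A^k+R^k=w\mathbf 1^\top+G$, where $w=x^k$ on $H$ and $w=u$ elsewhere. In the rows $H$ we have $G_{ij}=O(\xi\log n)$. In the other rows, $G$ vanishes at clean positions, is bounded by $C\ell_k$ at selected outliers, and is $O(\xi)$ at missed outliers. These missed outliers fill a fraction $O(n^{-0.49})$ of each line. By (3), (4) and (5),

$$\ell_{k+1}\le Cp\,\ell_k+O(\xi n^{-0.49}\log^2n),$$

which gives the first bound.

The identity in (6) is $x^{k+1}=Xy^{k+1}/n$. Both $y^k$ and $y^{k+1}$ are positive, so $0\le\omega_k\le1$. The term involving $R^k$ has modulus at most $t_k\le1$. If $|x^k_i|\ge\log n-1$, then $x_i^kR^k_{ij}\le0$ for all $j$, because $\|Z\|_\infty\le\frac14\log n$. Hence $\|x^{k+1}\|_\infty\le\log n$.

Finally, let $\sigma_1,\sigma_2$ be the two largest singular values of $X$. Then $\sigma_1^2-\sigma_2^2\ge cmn$, and

$$\|R^k\|^2\ge\|X\|^2-\frac{\|Xy^k\|^2}n\ge\|X-A^{k+1}\|^2+(\sigma_1^2-\sigma_2^2)(1-\omega_k^2)\ge\|R^{k+1}\|^2+cmn(1-\omega_k).$$

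Sum over the steps and use $\|R^0\|^2\le9mn\xi^2$. $\square$

**Lemma 4.5.** *Steps $0,\dots,k_1$ are quiet. For $k\le k_1$,*

$$|a_i^k|\le|z_i|+(k+1)\delta^3\xi\quad(i\in H),\qquad|a^k_i-z_i|\le(k+1)\delta^3\xi\quad(i\in H').\tag{7}$$

*Proof.* We prove (7) together with

$$d_k:=b_k+\max_{i\notin H}|a_i^k-p^kz_i|\le\delta^4\xi .$$

Lemma 4.2 gives the case $k=0$. Given these bounds at step $k$, Lemma 4.3 applies with $\vartheta=p^k$. Hence the step is quiet, and $e_k\le2\xi$.

Apply Lemma 3.7 with $w=u$ and $G=G^k$. It first shows that $b_{k+1}$ and $\|a^{k+1}\|_\infty$ are $O(\xi)$, and then that

$$a_i^{k+1}=\bar G_i+O(\xi^2),\qquad b_{k+1}\le C\|G^\top u\|_\infty/m+O(\xi^2).$$

Missed outliers change each line average by $O(\xi n^{-0.49})$. At all other positions, $G_{ij}$ equals $E^k_{ij}$ for $i\in H'$, and either $E_{ij}^k$ or $0$ for $i\in H$. This gives (7) at step $k+1$.

For $i\notin H$, again apart from missed outliers, $G_{ij}$ vanishes off $\Omega$ and is within $Cd_k$ of $p^kz_i$ on $\Omega$. Lemma 4.1(i),(iii) and (5) now give $d_{k+1}\le Cp\,d_k+O(\delta^5\xi)\le\delta^4\xi$. $\square$

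Put $\varrho=\xi n^{-0.47}$. If $k\ge k_1$ and all earlier steps are quiet, then Lemma 4.4 gives $\ell_k\le3\xi n^{-0.48}$. Consequently,

$$|E^k_{ij}|\le\varrho\quad(i\notin H),\qquad|E_{ij}^k-a_i^k|\le\varrho\quad(\text{all }i).\tag{8}$$

### 4.4 Frozen rows do not return

Suppose that all clean positions of a row are selected. By (6), the row is then pulled only by its outliers within distance about $t_k$ of $a_i^k$. This is a mean shift iteration [6] with varying bandwidth. We shall show that the bandwidth never grows by more than a constant factor, and that random fluctuations of the outliers block the way back at every scale.

Fix $\eta\in(0,1/100)$ such that $m^{11\eta}\le\min(n^\varepsilon,\delta^{-1/4})$. For a row whose outlier values form the set $\Pi$, put

$$D(a,t)=\sum_{v\in\Pi\cap[a-t,\,a+t)}(v-a-3\varrho).$$

An interval $I$ is an *$h$-barrier* if $D(a,t)\ge0$ for all $a\in I$ and $t\in[h/2,10h]$. Let $h_l=2^{1-l}\bar\tau$, for those $l\ge0$ with $h_l\ge\delta^{1/2}\xi$.

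A row has a *barrier system* if it has closed $h_l$-barriers $I_l\subset[(1+2\eta)\bar\tau,(1+3\eta)\bar\tau]$, each of length at least $\delta\xi$, whose right endpoints are nonincreasing in $l$. Let $T$ be the set of rows that have a barrier system and satisfy $z_i\ge(1+4\eta)\bar\tau$. The Appendix proves the following.

**Lemma 4.6.** *If $K\ge1/\delta$, then w.h.p. $|T|\ge Km^{-11\eta}$.*

*Proof of Theorem 3.3(ii).* (Case 1: $K<1/\delta$.) Count the rows that satisfy $|z_i|\ge(1-\eta)\bar\tau$ and contain an outlier in $[-10\xi,10\xi]$. Conditioning on that outlier bounds their expected number by

$$O(pn\xi)\cdot m(K/m)^{(1-\eta)^2}n^{o(1)}\le K^2(n/m)\,m^{2\eta}n^{o(1)}=o(1).$$

So w.h.p. no row of $H$ contains such an outlier.

We claim that the hypotheses of Lemma 4.3 hold with $\vartheta=0$ for all $k\ge k_1$. They hold at $k_1$ by (7) and (8). While they hold, the steps are quiet, so (8) continues to hold, and every outlier in the rows $H$ is selected.

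For $i\in H$, the nonzero entries $R^k_{ij}$ thus equal $-E^k_{ij}$. The weights $y_j^{k+1}/n$ are positive and sum to at most one. By (6) and (8), $a_i^{k+1}+(1-\omega_k)x_i^k$ is a convex combination of $a_i^k$ and numbers of modulus at most $\varrho$. For $i\in H'$ it equals $a_i^k$. Hence the bounds (7) at time $k_1$ deteriorate by only $O(\xi^2\log n)=o(\delta^2\xi)$ in total. This proves the claim. The rows $H'$ have the required property, and $|H'|\ge\max(1,K/4)$.

(Case 2: $K\ge1/\delta$.) We prove by induction on $k\ge k_1$ that all steps before $k$ are quiet and that

$$a_i^k\ge(1+\eta)\bar\tau\qquad(i\in T).\tag{9}$$

Since $T\subset H'$, Lemma 4.5 gives the case $k=k_1$.

*Range of the bandwidth.* By (8) and Lemma 4.1(ii),(iv),

$$W_k(t)=(1+o(1))(1-p)nqt\qquad\text{for }t\in[2\delta\xi,3\xi].\tag{10}$$

For such $t$, only the rows $H$ contribute to $F_k(t)$. If $t\le\bar\tau$, then all clean positions in the rows $T$ contribute, and $|T|\ge K\delta^{1/4}$. From (2) and (5) we obtain

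$$\delta^{1/2}\xi<t_k\le(1+\eta/2)\bar\tau .$$

Thus step $k$ is quiet, and all clean positions in the rows $T$ are selected.

*Approximate monotonicity.* Let $\theta_k=\min_{k_1\le l\le k}t_l$. As part of the induction we show that

$$t_k\le10\theta_k,\qquad\#\{i:|a_i^{k+1}|>\theta_k/2\}\le9q\theta_k.\tag{11}$$

Suppose first that $t_k=\theta_k$, which includes $k=k_1$. By (10) there are at most $(1+o(1))nq\theta_k$ false positions. So at most $9q\theta_k$ rows contain more than $n/8$ of them. Any other row has an unselected clean position, and hence $|E^k_{ij}|\le\theta_k+2\varrho$ throughout that row. Its entries in $G^k$ are at most $2\theta_k+2\varrho$ in modulus, and at most $(\frac18+2p)n$ of them are nonzero. By (3) with $w=u$, we get $|a_i^{k+1}|\le\theta_k/2$.

Suppose next that $t_k>\theta_k=\theta_{k-1}$. By (11) at the previous step, at most $9q\theta_k$ rows contribute to $F_k(10\theta_k)$. Hence $t_k\le10\theta_k$, by (2) and (10), or trivially if $10\theta_k>3\xi$. A row with $|a_i^k|\le\theta_k/2$ has no false position, and its entries in $G^k$ are at most $11\theta_k$ in modulus. By (3), $|a_i^{k+1}|\le(22p+o(1))\theta_k\le\theta_k/2$. This proves (11).

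*The barriers hold.* Define $l(k)$ by $h_{l(k)}/2<\theta_k\le h_{l(k)}$. Then $l(k)$ is nondecreasing, and $t_k\in[h_{l(k)}/2,10h_{l(k)}]$. Fix $i\in T$ and put $\alpha_k=a_i^k-\varrho$. We claim that

$$\sum_jR^k_{ij}y_j^{k+1}\ge D(\alpha_k,t_k).\tag{12}$$

Only outliers contribute to the left side. Consider one with value $a_i^k+v$. If it is missed, it contributes at least $v-2\varrho$. It is missed if $|v|<t_k-\varrho$, and selected if $|v|>t_k+\varrho$. So its contribution is at least $v-2\varrho$ when $-t_k-\varrho\le v<t_k-\varrho$, and is nonnegative otherwise. Summation gives (12).

By Lemma 4.1(ii), the left side of (12) has modulus at most $n\varrho$. Put $\Sigma_k=\sum_{l<k}(1-\omega_l)|x_i^l|$, which is at most $\varrho$ by (6). We now verify inductively that

$$\alpha_{k+1}\ge\max I_{l(k)}-\varrho-\Sigma_{k+1}.\tag{13}$$

If $\alpha_k\ge\max I_{l(k)}$, as is the case at $k=k_1$, this follows from the size of the step in (6). Otherwise, (13) at the previous step and the ordering of the barriers give

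$$\max I_{l(k)}-\varrho-\Sigma_k\le\alpha_k<\max I_{l(k)} .$$

Thus $\alpha_k\in I_{l(k)}$. The sum in (12) is then nonnegative, and (6) gives (13).

Inequality (13) implies (9) at step $k+1$, which closes the induction. By (7), (8), (9) and Lemma 4.6, the rows $T$ have the required property. $\square$

## 5 Square matrices

In this section $m=n$ and $A_\star=\mathbf 1\mathbf 1^\top$. We now write $a_i(G)$, $b_j(G)$ and $g(G)$ for the row means, the column means and the overall mean of a matrix $G$.

**Lemma 5.1.** *If $\|G\|_{\rm line}$ is sufficiently small, then $E=P_{\mathcal M}(A_\star+G)-A_\star$ satisfies*

$$E_{ij}=a_i(G)+b_j(G)-g(G)+O\big(\chi(G)\|G\|_{\rm line}\big).$$

*Proof.* Let $\chi=\chi(G)\le\|G\|_{\rm line}$. By Lemma 3.6, the factors $x,y$ in Lemma 3.7 are entrywise $1+O(\chi)$. Hence $E_{ij}=(x_i-1)+(y_j-1)+O(\chi^2)$, and so $E_{ij}=a_i(E)+b_j(E)-g(E)+O(\chi^2)$. The first identity in (3) gives $a_i(E)=x_i\bar y-1=a_i(G)+O(\chi\|G\|_{\rm line})$. The column means follow by symmetry, and the overall mean by averaging. $\square$

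Let $a_i^k,b_j^k,g^k$ be the means of $G^{k-1}$, where $G^{-1}=B_\star$. We call $a_i^k$ and $b_j^k$ the *values* of the lines at time $k$. Put

$$\lambda=\sqrt{1+3\gamma}\in(1,2),\qquad h_*=\xi n^{-(\lambda-1)^2}.$$

Then $\gamma>(\lambda-1)^2$, and

$$pn^2\xi=n^{2-\lambda^2/2+o(1)},\qquad pn^2h_*=n^{1+\lambda(4-3\lambda)/2+o(1)}.\tag{14}$$

The last exponent crosses $1$ at $\lambda=4/3$, that is, at $\gamma=7/27$.

**Lemma 5.2.** *W.h.p., $\|G^0\|_{\rm line}\le h_*n^{o(1)}$. If $\gamma<1/3$, then w.h.p. the largest modulus $h$ of a line value at time $1$ equals $h_*n^{o(1)}$, and only $n^{o(1)}$ lines have values of modulus above $h/20$.*

*Proof.* Condition on an $\Omega$ that fills a fraction $(1+o(1))p$ of each line. The $b^0_j$ are independent centered Gaussians with variance $(1+o(1))\sigma^2$, so their extremes are $\pm(1+o(1))\xi$. For fixed $y\in(0,1)$ and either sign, Chernoff's inequality gives

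$$\#\{j:\pm b_j^0>y\xi\}=n^{1-y^2+o(1)}.\tag{15}$$

By a union bound, this remains true when $j$ is restricted to the clean positions of any one row. The same statements hold for the $a_i^0$.

Lemma 5.1 gives $E^0_{ij}=a_i^0+b_j^0+o(\xi)$. Divide the range of $a_i^0/\xi$ into short intervals and apply (15). Since $\alpha^2+(y-\alpha)^2$ is smallest at $\alpha=y/2$, we obtain

$$F_0(y\xi)=n^{2-y^2/2+o(1)}\qquad(0<y<2).$$

Also $W_0(y\xi)\le\nu(5\xi)=O(pn^2\xi)$. By (2) and (14), $t_0\ge(\lambda-o(1))\xi$.

Consider a line whose initial value has modulus at most $(\alpha+o(1))\xi$, where $\lambda-1<\alpha\le1$. By (15) it contains at most $n^{1-(\lambda-\alpha)^2+o(1)}$ false positions. The average of $|G^0_{ij}|$ over this line is therefore at most

$$\xi n^{-(\lambda-\alpha)^2+o(1)}+O(p\xi).\tag{16}$$

Taking $\alpha=1$ proves the first assertion.

Now let $\gamma<1/3$, so that $pn\xi$ grows polynomially. For fixed $y>0$, each line contains $\Theta(pn\xi)$ outliers of modulus at most $y\xi/2$. Outside $o(n)$ lines we have $|E^0_{ij}|\le y\xi/2$. Hence $W_0(y\xi)=\Theta(pn^2\xi)$, and $t_0=(\lambda+o(1))\xi$.

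The row with the largest $a^0_i$ thus has $n^{1-(\lambda-1)^2+o(1)}$ false positions. All its errors are at least $-o(\xi)$, so $G^0_{ij}\ge\xi$ at each false position. Its outliers contribute only $O(p\xi)$ to its mean. Therefore $h=h_*n^{o(1)}$.

Finally, (16) is $o(h)$ for every fixed $\alpha\in(\lambda-1,1)$. Letting $\alpha\uparrow1$ in (15) proves the last assertion. $\square$

*Proof of Theorem 3.4.* (i) Lemmas 3.6 and 5.2 give $e_1\le h_*n^{o(1)}$. Since $\lambda>4/3$, (14) and Markov's inequality give $\nu(2e_1)=o(n)$ w.h.p. Lemma 3.8 applies.

(ii) Here $\lambda<4/3$, which implies $(\lambda-1)^2<\gamma/2$. Call a line *bad* if its value at time $1$ exceeds $h/20$ in modulus, and *good* otherwise. There are $J=n^{o(1)}$ bad lines.

We argue by induction for $1\le k\le\sqrt n$, assuming $e_l\le3\xi$ for $l\le k$. Lemma 5.1 gives

$$E^k_{ij}=a_i^k+b_j^k-g^k+O(\xi^2).\tag{17}$$

Each line contains $O(pn\xi)$ missed outliers, because these have modulus at most $6\xi$. Let $U_i^k$ be the set of unselected clean positions in row $i$. Taking row means in $G^k=E^k+R^k$ yields

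$$a_i^{k+1}=a_i^k-\frac1n\sum_{j\in U_i^k}(a_i^k+b_j^k)+O(|g^k|+\xi^2).\tag{18}$$

The columns satisfy the symmetric formula. Up to the last term, $a_i^{k+1}$ is a convex combination of $a_i^k$ and the numbers $-b_j^k$, as in the bounded confidence model of [7].

To bound the last term, let $w_k$ be the mean of $|G^{k-1}_{ij}|$ over all positions. It dominates $|g^k|$ and the averages of $|a_i^k|$ and $|b_j^k|$. We have $w_1=O(p\xi)$. There are $O(pn^2\xi)$ false or missed positions, so summing (17) over $\Omega$ gives $w_{k+1}\le6pw_k+O(\xi^2)$. The errors in (18) therefore accumulate to at most

$$O(p\xi+\sqrt n\,\xi^2)=\xi n^{-\gamma/2+o(1)}=o(h).$$

It follows that all line values stay below $(1+o(1))h$ in modulus. Hence $e_1$ and $e_{k+1}$ are at most $(2+o(1))h\le3\xi$, which continues the induction.

Bad lines contribute $O(Jh/n)$ to each step of (18), and thus $o(h)$ in total. So good lines stay below $h/19$ in modulus, and $|E^k_{ij}|\le h/8$ off the bad lines. Consequently,

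$$F_k(h/4)\le Jn,\qquad W_k(h/4)\ge\nu(h/8)-Jn .$$

By (14), w.h.p. $\nu(h/8)/n$ is at least a fixed positive power of $n$. Thus (2) gives $t_k\le h/4$.

Consider a line whose value at time $1$ has modulus $h$, say row $i$. While $|a_i^k|\ge h/2$, all its clean positions in good columns are selected, so $|U_i^k|\le J$. By (18), its value changes by $o(h)$ up to time $\sqrt n$. Taking the row mean in (17) gives $e_k\ge(1-o(1))h\ge e_1/3$. $\square$

## Appendix: Probabilistic estimates

*Proof of Lemma 4.1.* We have $pn\ge n^{2(2-\beta)/3-o(1)}$, so Chernoff's inequality gives the assertion on $\Omega$ in (i). Condition on such an $\Omega$. The rows are independent, and $z_i=(1+O(\delta^5))\sigma g_i$ with independent standard Gaussians $g_i$. The rest of (i) follows from Gaussian tail bounds. Part (ii) follows from Chernoff's inequality and a union bound over polynomially many intervals, since each expected fraction is $O(\xi)$.

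In (iii), the first and third sums are centered Gaussians with variance $O(mn\sigma^2)$, and $m/n\ge\delta^{-99}$. The second sum has independent terms, mean $O(m\sigma^2)$ and variance $O(m\sigma^2)$. By Chebyshev's inequality, the bound fails in some column with probability $O(n/(m\delta^{10}))=o(1)$.

In (iv), the variables $(B_\star)_{ij}-\vartheta z_i$ are centered Gaussians with variance $1+O(1/n)$ and correlations $O(1/n)$ within a row. The count thus has mean $(1+O(\delta^5))(1-p)nqt$ and variance $O(m(pnt+(pnt)^2))$. Its variance divided by its squared mean is $O(1/(n\delta))$. Apply Chebyshev's inequality for each $\vartheta$ on a grid of mesh $\delta^4\xi$. The total failure probability is $O(k_1\delta^{-11}/n)=o(1)$. Monotonicity in $t$ completes the argument.

For (v), choose $O(1/\delta)$ intervals $I$ of length $8\delta\xi$ such that each $[t-2\delta\xi,t+2\delta\xi]$ lies in one of them. Let $\mu$ be the expected number of the $\sigma|g_i|$ above $I$. The expected number in $I$ is $O(\mu\delta\log n)$. If $\mu\le\delta^{-1/4}$, then $I$ contains two points with probability $O(\delta^{3/2}\log^2n)$. Otherwise, except with superpolynomially small probability, $I$ contains at most $\mu/\log n$ points and at least $\mu/2$ points lie above it. A union bound gives (v). $\square$

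*Proof of Lemma 4.6.* We use two standard facts. The total variation distance between $\mathrm{Bin}(d,\rho)$ and $\mathrm{Poi}(d\rho)$ is at most $\rho$ [1]. For Poisson processes with intensities $f$ and $\tilde f$, the likelihood ratio satisfies

$$\mathbb E_f\big[(d\mathbb P_{\tilde f}/d\mathbb P_f)^2\big]=\exp\int(\tilde f-f)^2/f .\tag{19}$$

(Step 1: one scale.) Let $0<\Lambda\le n$. Consider a Poisson process on an interval $J$, with nondecreasing intensity taking values in $[\Lambda,2\Lambda]$. Let $\delta\xi\le t_*\le|J|$ and $M=|J|/t_*$. Call the process *ascending* if $D(a,t)\ge0$ whenever $t\ge t_*$ and $[a-t,a+t)\subset J$.

If $\Lambda|J|<1600M^4$, then the process is empty, and hence ascending, with probability at least $\exp(-3200M^4)$.

Otherwise, *tilt* the process by adding the intensity $\varsigma\,(v-\min J)$, where $\varsigma=40\sqrt{\Lambda|J|}/t_*^2$. The added intensity is at most $\Lambda$, and (19) is at most $\exp(1600M^4)$. Under the tilted law, Kolmogorov's inequality bounds the centered counting function by $4\sqrt{\Lambda|J|}$ with probability at least $3/4$. On this event, integration by parts gives, for all admissible $a$ and $t$,

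$$D(a,t)\ge\tfrac23\varsigma t^3-18\varrho t\Lambda-20t\sqrt{\Lambda|J|}\ge0 .$$

Here we used $\varrho\sqrt{\Lambda/|J|}\le n^{-0.47}\sqrt{n\xi/\delta}=o(1)$. By the Cauchy–Schwarz inequality, in either case the original process is ascending with probability at least some $\psi(M)>0$.

(Step 2: all scales.) Let $J_0=[-20\bar\tau,22\bar\tau]$. We show that a Poisson process of constant intensity $\Lambda$ on $J_0$ has a barrier system with probability bounded below in terms of $\eta$ only.

In $[(1+2\eta)\bar\tau,(1+\frac52\eta)\bar\tau]$, place disjoint intervals of lengths $\eta\bar\tau/(4l^2)$, $l\ge1$, from right to left. The $l$-th interval contains $N_l=\lfloor\eta2^l/(168l^2)\rfloor$ nonoverlapping blocks of length $21h_l$. If the process is ascending on such a block with $t_*=h_l/2$, then the central interval of length $h_l$ is an $h_l$-barrier. Choose $l_0=l_0(\eta)$ such that

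$$\sum_{l>l_0}(1-\psi(42))^{N_l}\le\tfrac14 .$$

For every nondecreasing intensity with values in $[\Lambda,2\Lambda]$, the required barriers with $l>l_0$ then exist with probability at least $3/4$.

Now apply the alternative of Step 1 to $J_0$, with $t_*=h_{l_0}/2$. Here $M$ depends only on $\eta$. In the first case, $J_0$ is empty with probability bounded below, and then a barrier system exists trivially.

In the second case, the tilted intensity is nondecreasing with values in $[\Lambda,2\Lambda]$. With tilted probability at least $1/2$, the process is ascending on $J_0$ and has all barriers with $l>l_0$. For $l\le l_0$ we may then take $I_l=[(1+\frac52\eta)\bar\tau,(1+3\eta)\bar\tau]$. The Cauchy–Schwarz inequality and (19) remove the tilt.

(Step 3: Gaussian rows.) Condition on $\Omega$ as in Lemma 4.1, and fix a row with $d=(1+o(1))pn$ outliers. Shift their common mean to $\zeta=(1+5\eta)\bar\tau n/d=o(1)$, and let $\phi$ be the standard Gaussian density.

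Under the shifted law, the outliers in $J_0$ are within total variation distance $O(\xi)$ of a Poisson process with intensity $d\phi(v-\zeta)$. By (19), this process is within distance $o(1)$ of the one with constant intensity $d\phi(\zeta)$, because $d\xi^3=o(1)$. Also, $z_i$ now has mean $(1+5\eta)\bar\tau$ and variance $(1+o(1))\sigma^2$. By Step 2 there is a constant $C_\eta$ such that, with probability bounded below, the row has a barrier system and $|z_i-(1+5\eta)\bar\tau|\le C_\eta\sigma$.

On this event, the density of the original law with respect to the shifted law is at least

$$\exp\big(-d\zeta^2/2-O(\zeta\sqrt d)\big)=(K/m)^{(1+5\eta)^2}n^{-o(1)} .$$

Each row therefore belongs to $T$ with probability at least $2Km^{-1-11\eta}$. The rows are independent and $Km^{-11\eta}\to\infty$, so Chebyshev's inequality completes the proof. $\square$
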